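\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{defi}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\bD}{\mathbf{D}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\tT}{\mathsf{T}}
\newcommand{\tF}{\mathsf{F}}
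\newcommand{\hf}{\widehat{f}}
\newcommand{\hh}{\widehat{h}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Convergence Proof for Successive Convex Approximation in
Phase Retrieval with Dictionary Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Phase retrieval with dictionary learning estimates a dictionary and sparse
codes from the magnitudes of linear measurements. Liu, Tillmann, Yang, Eldar,
and Pesavento proposed the parallel algorithm \textit{compact-SCAphase} for
this task, and their main theorem states that its limit points are Clarke
stationary. In this paper, we derive that theorem from one elementary
inequality, which compares an iteration with an arbitrary change of a single
block. The proof needs neither the general theory of successive convex
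approximation nor the maximum theorem. It also covers limit points at which a
predicted measurement vanishes, where a continuity assumption of the original
proof fails. For every positive sparsity parameter, no assumption is needed.
For a zero parameter, we keep the boundedness assumption of the original proof
and show by an example that the statement is false without it.
\end{abstract}

\section{Introduction}
\label{sec:intro}

\IEEEPARstart{P}{hase} retrieval is the task of reconstructing a signal when
only the magnitudes of its linear measurements are recorded, as is common in
optical imaging~\cite{shechtman}. Sparsity is a useful prior for this task. If
the sparsifying dictionary is unknown, it can be learned along with the signal,
as in the algorithms DOLPHIn~\cite{dolphin} and SC-PRIME~\cite{qiu}, which
update one block of variables at a time.

Liu \textit{et al.}~\cite{liu} introduced \textit{compact-SCAphase}, which
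updates all blocks at once. It majorizes the nonsmooth loss by a smooth
function and applies to the majorant one step of the successive convex
approximation (SCA) method of~\cite{yang17}. Their convergence
theorem~\cite[Thm.~3]{liu} asserts Clarke stationarity (C-stationarity) of all
limit points. This approach is also the subject of the
dissertation~\cite{thesis}; our comparisons refer to the article~\cite{liu}.

The proof in~\cite[App.~C]{liu} adapts that of~\cite[Thm.~2]{yang17}. It moves
the regularizer into the constraints and passes to an abstract algorithm
governed by six conditions (A1)--(A6). It relates fixed points to stationary
points and shows strict descent elsewhere. Berge's maximum theorem is then
applied twice, to the subproblems and to the line search, so that a whole
iteration can be carried to the limit and a contradiction obtained. The
conditions are declared to hold for compact-SCAphase, but two of them can fail.
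Condition (A2) requires the majorant to depend continuously on the iterate,
whereas the phase of a measurement jumps at zero. Condition (A5) requires the
subproblem solutions to be bounded, which may be violated when the sparsity
parameter is zero.

In this paper, we eliminate the subproblem solutions and the computed step size
\emph{before} taking a limit. What remains is inequality~\eqref{eq:key} below,
whose terms are continuous in the iterates and the phases. No continuity of the
algorithm is then required. Our contributions are the following:
\begin{itemize}
\item We give a short, self-contained proof of the convergence theorem. It
dispenses with (A2), and it establishes (A5) in one line for every positive
sparsity parameter.
\item We show by two examples that the statement cannot be broadened: (A5) is
indispensable for a zero parameter, and the loss and the regularizer must be
subdifferentiated separately, as they are in the proof in~\cite{liu}. The
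examples play no part in the convergence proof.
\end{itemize}

The ingredients have precedents. Treating the phases as variables in a compact
set underlies the Fienup methods and their analysis in~\cite{pauwels}. Our
slope estimate is the one in~\cite[Eq.~(4)]{yang20}, where it serves to show
that the slope is negative. Combining such an estimate with a quadratic
remainder is standard for the Frank--Wolfe method; see~\cite[Eq.~(8)]{lacoste}.
Passing to the limit against a fixed competitor is familiar from block descent
methods~\cite{bsum}. Finally, the observation that the gradient of a tight
smooth majorant is a Clarke subgradient is taken from~\cite[App.~C]{liu}.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:alg} recalls
the algorithm. The results are presented in Section~\ref{sec:convergence}, and
Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:main} contains the
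entire convergence proof and Appendix~\ref{app:examples} the two examples.

\section{Notation and Problem Formulation}
\label{sec:problem}

\subsection{Notation}

Let $\K\in\{\mathbb{R},\mathbb{C}\}$. Matrix spaces and their products are
regarded as real Euclidean spaces, with
$\langle\bU,\bV\rangle=\Re\tr(\bU^{\mathsf{H}}\bV)$ on each factor, and
gradients refer to this inner product. The maps $\abs{\cdot}$, $\arg(\cdot)$,
$\mathrm{e}^{(\cdot)}$ and the product $\odot$ act entrywise, with $\arg0=0$.
The norm $\norm{\cdot}_1$ sums the magnitudes of all entries. We write
$\partial g$ for the subdifferential of a convex function $g$ and $\cN_\cC$ for
the normal cone of a convex set $\cC$.

\subsection{Problem Formulation}

Given a linear operator
$\cF:\mathbb{C}^{N\times I}\to\mathbb{C}^{M_1\times M_2}$, a nonnegative
$M_1\times M_2$ matrix $\bY$, and a sparsity parameter $\lambda\geq0$, the
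problem is
\begin{equation}\label{prob:main}
\min_{\bS\in\cC}\ h(\bS)=f(\bS)+g(\bS),
\end{equation}
where $\bS=(\bD,\bZ)\in\K^{N\times P}\times\K^{P\times I}$ and
\begin{equation*}
f(\bS)=\tfrac12\norm{\bY-\abs{\cF(\bD\bZ)}}_\tF^2,\qquad
g(\bS)=\lambda\norm{\bZ}_1 .
\end{equation*}
The set $\cC$ is defined by $\norm{\bd_p}_2\leq1$ for all columns $\bd_p$ of
$\bD$.

The \emph{blocks} $\bs_k$ of $\bS$ are the atoms $\bd_p$ and the code entries
$z_{p,i}$. Thus $\cC=\prod_k\cC_k$ and $g(\bS)=\sum_kg_k(\bs_k)$. For an atom,
$\cC_k$ is the unit ball and $g_k=0$. For a code entry, $\cC_k=\K$ and
$g_k=\lambda\abs{\cdot}$. The point obtained from $\bS$ by replacing $\bs_k$
with $\bu$ is denoted by $(\bu,\bS_{-k})$.

\section{The compact-SCAphase Algorithm}
\label{sec:alg}

We restate~\cite[Alg.~1]{liu} in block notation. The initial point
$\bS^{(0)}\in\cC$ is arbitrary. As in the analysis in~\cite{liu}, the
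subproblems are solved exactly and the iteration is continued indefinitely.
Ties between minimizers may be broken in any way.

\subsection{Smooth Majorization}

For $\bW$ in the compact set $\cW=\{\bW\mid\abs{\bW}=\bY\}$, let
\begin{equation*}
\hf(\bS;\bW)=\tfrac12\norm{\bW-\cF(\bD\bZ)}_\tF^2
\end{equation*}
and $\hh(\bS;\bW)=\hf(\bS;\bW)+g(\bS)$. The function $\hf$ is a polynomial in
the real coordinates of $(\bS,\bW)$, and it is convex in each block $\bs_k$.
Iteration $t$ uses
$\bY^{(t)}=\bY\odot\mathrm{e}^{\mathrm{j}\arg\cF(\bD^{(t)}\bZ^{(t)})}\in\cW$.
The reverse triangle inequality and its equality case give, for all $\bS$ and
all $\bW\in\cW$,
\begin{equation}\label{eq:major}
f(\bS)\leq\hf(\bS;\bW),\qquad f(\bS^{(t)})=\hf(\bS^{(t)};\bY^{(t)}).
\end{equation}

\subsection{Separable Convex Approximation}

For all blocks in parallel, the algorithm computes a best response
\begin{equation}\label{eq:best}
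\widetilde{\bs}_k^{(t)}\in\underset{\bu\in\cC_k}{\arg\min}\
\hh(\bu,\bS_{-k}^{(t)};\bY^{(t)}).
\end{equation}
A minimizer exists, since each subproblem has a compact domain, is coercive, or
is a linear least-squares problem. We collect the best responses in
$\widetilde{\bS}^{(t)}$ and put
$\Delta\bS^{(t)}=\widetilde{\bS}^{(t)}-\bS^{(t)}$.

\subsection{Step Size Computation}

The next iterate is $\bS^{(t+1)}=\bS^{(t)}+\gamma^{(t)}\Delta\bS^{(t)}$, where
$\gamma^{(t)}$ minimizes over $[0,1]$ the function
\begin{multline}\label{eq:line}
q_t(\gamma)=\hf(\bS^{(t)}+\gamma\Delta\bS^{(t)};\bY^{(t)})\\
+(1-\gamma)g(\bS^{(t)})+\gamma g(\widetilde{\bS}^{(t)}),
\end{multline}
a polynomial of degree at most four.

\section{Convergence Analysis}
\label{sec:convergence}

\subsection{Stationarity of Limit Points}

The loss $f$ is locally Lipschitz. Its Clarke directional derivative and Clarke
subdifferential are~\cite{clarke}
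\begin{align*}
f^\circ(\bS;\bR)&=\limsup_{\bS'\to\bS,\ \tau\downarrow0}
\frac{f(\bS'+\tau\bR)-f(\bS')}{\tau},\\
\partial_Cf(\bS)&=\{\bV\mid\langle\bV,\bR\rangle\leq f^\circ(\bS;\bR)
\text{ for all }\bR\}.
\end{align*}

\begin{defi}\label{def:stat}
(C-stationarity). We call $\bS\in\cC$ C-stationary for
problem~\eqref{prob:main} if
\begin{equation}\label{eq:stat}
\bzero\in\partial_Cf(\bS)+\partial g(\bS)+\cN_\cC(\bS).
\end{equation}
\end{defi}

This is the notion addressed by the proof in~\cite[App.~C]{liu}. There,
problem~\eqref{prob:main} is rewritten as the minimization of $f(\bS)+y$ over
the convex set $\{(\bS,y)\mid\bS\in\cC,\ g(\bS)\leq y\}$, and a point is
C-stationary if the negative of some Clarke subgradient of the objective is
normal to the feasible set. At $(\bS,g(\bS))$, this says that some
$\bV\in\partial_Cf(\bS)$ satisfies
$\langle\bV,\bU-\bS\rangle+g(\bU)-g(\bS)\geq0$ for all $\bU\in\cC$. As $\cC$
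restricts only $\bD$ and $g$ involves only $\bZ$, that is
exactly~\eqref{eq:stat}.

\begin{thm}\label{thm:main}
Let $\bS^\star$ be the limit of a subsequence $(\bS^{(t)})_{t\in\cT}$ of the
compact-SCAphase iterates. If $\lambda=0$, assume that
$(\widetilde{\bS}^{(t)})_{t\in\cT}$ is bounded. Then $\bS^\star$ is
C-stationary for problem~\eqref{prob:main}.
\end{thm}

\textit{Proof:} See Appendix~\ref{app:main}.

No condition is placed on $\cF$, on the initial point, or on the zeros of
$\cF(\bD^\star\bZ^\star)$. The assumption for $\lambda=0$ is (A5)
of~\cite{liu}, required only along the subsequence. It holds automatically if
$\cF(\bd_p^\star\be_i^\tT)\neq\bzero$ for all $p$ and $i$, where $\be_i$ is the
$i$th standard basis vector. Indeed, for $\lambda=0$ the matrix
$\Delta z_{p,i}^{(t)}\,\cF(\bd_p^{(t)}\be_i^\tT)$ is an orthogonal projection
of the residual $\bY^{(t)}-\cF(\bD^{(t)}\bZ^{(t)})$, which is bounded on $\cT$.

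\subsection{Sharpness of the Statement}

The wording of~\cite[Thm.~3]{liu} does not mention (A5). It could also be read
as claiming the inclusion
\begin{equation}\label{eq:unsplit}
\bzero\in\partial_Ch(\bS)+\cN_\cC(\bS).
\end{equation}
This coincides with~\eqref{eq:stat} if $\lambda=0$. It also does so if
$\cF(\bD\bZ)$ has no zero entry, because $f$ is then smooth near $\bS$ and
$\partial_Ch=\nabla f+\partial g$ there~\cite[Sec.~2.3]{clarke}. In general,
however, both broader readings are false.

\begin{prop}\label{prop:sharp}
For either choice of $\K$, there are instances of problem~\eqref{prob:main} and
initial points such that
\begin{enumerate}
\item[(a)] $\lambda=0$, the iterates are bounded, and none of their limit
points is C-stationary;
\item[(b)] $\lambda>0$ and the iterates converge to a point that
violates~\eqref{eq:unsplit}.
\end{enumerate}
\end{prop}

\textit{Proof:} See Appendix~\ref{app:examples}.

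\section{Conclusion}
\label{sec:conclusion}

We have proved the C-stationarity of the limit points of compact-SCAphase from
a single inequality. Up to an error of order $\gamma^2$, an iteration achieves
at least the fraction $\gamma$ of the decrease of the majorant offered by any
one block. As the objective values converge, no block can offer a decrease at a
limit point. For $\lambda=0$, unbounded best responses can stall the line
search, so a safeguard deserves consideration in unregularized runs such as the
debiasing step of~\cite{liu}. Convergence of the whole sequence for $\lambda>0$
is not addressed here.

\appendices

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\textbf{Boundedness.}
Write $h_t=h(\bS^{(t)})$. By~\eqref{eq:major}, the convexity of $g$, and the
choice of $\gamma^{(t)}$,
\begin{equation*}
h_{t+1}\leq q_t(\gamma^{(t)})\leq q_t(\gamma)\quad
\text{for all }\gamma\in[0,1].
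\end{equation*}
Since $q_t(0)=h_t$, the sequence $(h_t)$ is nonincreasing. By continuity of
$h$, it therefore converges to $h(\bS^\star)$. If $\lambda>0$ and block $k$ is
a code entry, then comparing with $\bu=\bs_k^{(t)}$ in~\eqref{eq:best} gives
\begin{equation*}
\lambda\abs{\widetilde{\bs}_k^{(t)}}
\leq\hh(\widetilde{\bs}_k^{(t)},\bS_{-k}^{(t)};\bY^{(t)})\leq h_t\leq h_0 .
\end{equation*}
The other blocks lie in unit balls. Hence, for $\lambda>0$ as well as for
$\lambda=0$, the points $\bS^{(t)}$, $\widetilde{\bS}^{(t)}$, and $\bY^{(t)}$
are bounded on $\cT$, and so are the coefficients of $q_t$. Thus there is a
constant $C$ such that, for all $t\in\cT$ and $\gamma\in[0,1]$,
\begin{equation}\label{eq:taylor}
h_{t+1}\leq q_t(\gamma)\leq h_t+\gamma q_t'(0)+C\gamma^2 .
\end{equation}

\textbf{Comparison with one block.}
Fix a block $k$ and a point $\bu\in\cC_k$. Differentiating~\eqref{eq:line}, we
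obtain
\begin{align*}
q_t'(0)&=\sum_l\Big[\big\langle\nabla_{\bs_l}\hf(\bS^{(t)};\bY^{(t)}),
\widetilde{\bs}_l^{(t)}-\bs_l^{(t)}\big\rangle\\
&\hspace{7em}+g_l(\widetilde{\bs}_l^{(t)})-g_l(\bs_l^{(t)})\Big]\\
&\leq\sum_l\Big[\hh(\widetilde{\bs}_l^{(t)},\bS_{-l}^{(t)};\bY^{(t)})
-h_t\Big]\\
&\leq\hh(\bu,\bS_{-k}^{(t)};\bY^{(t)})-h_t .
\end{align*}
The first inequality is the convexity of $\hf$ in each block. The second
follows from~\eqref{eq:best}, by comparing with $\bu$ for $l=k$ and with
$\bs_l^{(t)}$ for $l\neq k$. Substitution into~\eqref{eq:taylor} yields
\begin{equation}\label{eq:key}
h_{t+1}\leq(1-\gamma)h_t+\gamma\,\hh(\bu,\bS_{-k}^{(t)};\bY^{(t)})+C\gamma^2 .
\end{equation}

\textbf{Passage to the limit.}
As $\cW$ is compact, we may assume that $\bY^{(t)}\to\bW\in\cW$ along $\cT$.
Then $\hf(\bS^\star;\bW)=f(\bS^\star)$ by~\eqref{eq:major}. In~\eqref{eq:key},
let $t\to\infty$ in $\cT$, subtract $(1-\gamma)h(\bS^\star)$, divide by
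$\gamma$, and let $\gamma\downarrow0$. The result is
\begin{equation*}
\hh(\bS^\star;\bW)=h(\bS^\star)\leq\hh(\bu,\bS_{-k}^\star;\bW).
\end{equation*}
Since $k$ and $\bu$ were arbitrary, $\bS^\star$ minimizes $\hh(\cdot;\bW)$ in
each block. Let $\bV=\nabla_\bS\hf(\bS^\star;\bW)$, with blocks $\bv_k$. The
first-order conditions are $-\bv_k\in\cN_{\cC_k}(\bs_k^\star)$ for an atom and
$-\bv_k\in\partial g_k(\bs_k^\star)$ for a code entry. Together they read
\begin{equation*}
-\bV\in\partial g(\bS^\star)+\cN_\cC(\bS^\star).
\end{equation*}
Finally, $f\leq\hf(\cdot;\bW)$ with equality at $\bS^\star$. Taking
$\bS'=\bS^\star-\tau\bR$ in the definition of $f^\circ$ shows that, for every
$\bR$,
\begin{align*}
f^\circ(\bS^\star;\bR)&\geq\limsup_{\tau\downarrow0}
\frac{f(\bS^\star)-f(\bS^\star-\tau\bR)}{\tau}\\
&\geq\lim_{\tau\downarrow0}
\frac{\hf(\bS^\star;\bW)-\hf(\bS^\star-\tau\bR;\bW)}{\tau}
=\langle\bV,\bR\rangle .
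\end{align*}
Hence $\bV\in\partial_Cf(\bS^\star)$, and~\eqref{eq:stat} holds at $\bS^\star$.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:sharp}}
\label{app:examples}

\textbf{Part (a).}
Take $N=I=2$, $P=1$, $\cF(\bX)=\tr\bX$, $\bY=1$, and $\lambda=0$. Write
$\bD=\bd=(d_1,d_2)^\tT$ and $\bZ=\bz^\tT=(z_1,z_2)$, and put
\begin{equation*}
m=d_1z_1+d_2z_2,\qquad r=1-m,\qquad n=\norm{\bz}_2 .
\end{equation*}
Then $h=\frac12(1-\abs{m})^2$. At a real feasible iterate with $m>0$, $n<1$,
and $d_1d_2\neq0$, we have $\bY^{(t)}=1$. Over either field, the unique best
responses are $\widetilde{\bd}=\bz/n$ and $\widetilde{z}_i=z_i+r/d_i$, which
are again real. Along the search direction, $m$ becomes
$m(\gamma)=m+a\gamma-b\gamma^2$ with
\begin{equation*}
a=2r+n-m,\qquad b=r\Big(2-\frac{z_1}{nd_1}-\frac{z_2}{nd_2}\Big),
\end{equation*}
and $q_t(\gamma)=\frac12(1-m(\gamma))^2$.

For small $\eta>0$, let $\cR$ be the set of real points with
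\begin{gather*}
m>0,\quad d_1z_1<0,\quad\abs{d_1}\leq\eta,\quad
\abs{z_1}\in[\tfrac12,\tfrac45],\\
d_2\in[\tfrac14,\tfrac34],\quad\abs{z_2}\leq\eta .
\end{gather*}
The formulas above apply on $\cR$. With $u=\abs{z_1}$, we have, uniformly on
$\cR$,
\begin{gather*}
m=O(\eta),\qquad n=u+O(\eta),\\
a=2+u+O(\eta),\qquad\abs{d_1}\,b=1+O(\eta).
\end{gather*}
The maximum of $m(\gamma)$ is $m+a^2/(4b)=O(\eta)<1$. The line search therefore
maximizes $m(\gamma)$ and returns
\begin{equation*}
\gamma=\frac{a}{2b}=\big(1+\tfrac u2+O(\eta)\big)\abs{d_1}\in(0,1).
\end{equation*}
Since $d_1z_1<0$, the next iterate, marked by $+$, satisfies
\begin{align*}
d_1^+&=d_1+\gamma(z_1/n-d_1)=-\big(\tfrac u2+O(\eta)\big)d_1,\\
z_1^+&=z_1+\gamma r/d_1=-\big(1-\tfrac u2+O(\eta)\big)\sign z_1 .
\end{align*}
Here $\frac u2\in[\frac14,\frac25]$ and $1-\frac u2\in[\frac35,\frac34]$.
Fixing $\eta$ small enough, we obtain
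\begin{equation*}
m^+\geq m,\quad d_1^+z_1^+<0,\quad\abs{d_1^+}\leq\tfrac12\abs{d_1},\quad
\abs{z_1^+}\in[\tfrac12,\tfrac45],
\end{equation*}
while $d_2$ and $z_2$ each change by at most $4\gamma\leq8\abs{d_1}$.

Start at $\bd=(-\eta/64,1/2)^\tT$ and $\bz=(2/3,\eta/2)^\tT$, a point of $\cR$.
As $\abs{d_1}$ is at least halved in each step, $d_2$ and $z_2$ each move by at
most $16\cdot\eta/64=\eta/4$ in total. By induction, all iterates lie in the
bounded set $\cR$. At any limit point, $0<m<1$ and $d_2\geq\frac14$. Thus $h$
is smooth near that point, and its derivative in the real direction of the
unconstrained variable $z_2$ is $-(1-m)d_2\neq0$. The point is not
C-stationary.

\textbf{Part (b).}
Take $N=P=1$, $I=2$, $\cF(x_1,x_2)=(x_1,x_2-x_1)$, $\bY=(1,2)$, and
$\lambda=1$. Start at $\bS^{(0)}=(d,z_1,z_2)=(1,0,1)$, so that
$\bY^{(0)}=(1,2)$. Up to constants, the three subproblems~\eqref{eq:best}
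minimize
\begin{equation*}
\tfrac12\abs{2-d}^2,\qquad\abs{z_1}^2+\abs{z_1},\qquad
\tfrac12\abs{2-z_2}^2+\abs{z_2},
\end{equation*}
the first subject to $\abs{d}\leq1$. Their unique solutions are $1$, $0$, and
$1$, so all iterates equal $\bS^{(0)}$. On the other hand,
$h=\varphi+(1-\abs{d})\abs{z_1}$, where
\begin{equation*}
\varphi=\tfrac12+\tfrac12\abs{dz_1}^2
+\tfrac12\big(2-\abs{d(z_2-z_1)}\big)^2+\abs{z_2}
\end{equation*}
is smooth near $\bS^{(0)}$. In the direction $\bR=(0,-1,0)$, the derivative of
$\varphi$ at $\bS^{(0)}$ is $-1$. The difference quotients of
$(1-\abs{d})\abs{z_1}$ in this direction have magnitude at most
$\abs{1-\abs{d}}$, which tends to zero as $d\to1$. Hence
$h^\circ(\bS^{(0)};\bR)=-1$, and $\langle\bV,\bR\rangle\leq-1$ for every
$\bV\in\partial_Ch(\bS^{(0)})$. All elements of $\cN_\cC(\bS^{(0)})$ are
orthogonal to $\bR$, so~\eqref{eq:unsplit} fails.
\hfill$\blacksquare$

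\end{document}
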